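# Rapid Stabilization of a Two-Speed Timoshenko Beam with Polynomial Gains: The Best Decay Rate Has Order N log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping stabilizes an anti-damped Timoshenko beam at any decay rate, but its gains are implemented as truncated power series. We determine, up to a constant factor, the fastest decay that polynomial gains can produce. We consider static linear boundary feedback for a uniform beam with distinct wave speeds, nonzero shear coupling and noncritical anti-damping. With gains of degree $N$, the best decay rate has exact order $N\log N$. With piecewise polynomial gains on a uniform mesh of size $h$, it has exact order $(N+1)\log((N+1)/h)$ as $(N+1)/h\to\infty$. The upper limit holds for gains of any magnitude and uses only their form near the actuated end. It extends to sums of $N$ exponentials with freely chosen complex exponents, so these cannot improve the order.

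## I. Introduction

Boundary control of flexible beams seeks fast vibration suppression with a controller of manageable complexity. Chen, Vazquez and Krstic [5] designed a backstepping controller with an arbitrary decay rate for a Timoshenko beam with anti-damping and anti-stiffness at its uncontrolled end. Their gains, one of which has a jump, were computed by power series. An implementation therefore uses polynomial or piecewise polynomial gains. In this paper we ask how much of the arbitrary rate survives, and whether another design with gains of the same complexity could do substantially better.

We first review related work. Hu et al. [9] developed backstepping for general coupled hyperbolic systems, and Chen et al. [6] extended the beam design to several layers. Power series were used to compute kernels by Camacho-Solorio et al. [4] and were studied systematically by Vazquez et al. [16]. Ascencio et al. [1] computed polynomial kernels by convex optimization. Bhan et al. [2] proved that sufficiently accurate learned kernels preserve stability. Hu and Olive [10] obtained entire solutions of related kernel equations with constant coefficients. For reaction-diffusion plants, Kalantarov et al. [11] estimated how many Fourier modes suffice for a given rate.

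These results show that particular gains work. To our knowledge, no earlier result limits the decay rate over *all* gains of a given degree for a dispersive hyperbolic plant. Approximation theory does not give such a limit, because a good polynomial gain need not be close to a backstepping gain and may be arbitrarily large.

The main contribution is such a limit, together with controllers that attain it up to a constant factor. The limit is caused by dispersion. The closed-loop characteristic function has one term that dominates far to the right and another that dominates far to the left. Fast decay forces the coefficient of the second to be exponentially small relative to that of the first. However, the two coefficients are branches of a single function of degree $O(N)$ on an elliptic curve, and this bounds their ratio from below.

The proofs adapt three classical ideas: the Hermite–Biehler reflection inequality [12], Bernstein–Remez inequalities for algebraic functions [13], and Birkhoff factorization as used by Segal and Wilson [14]. The versions needed here are proved below.

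Section II gives the model and Section III the main results. Sections IV and V construct the controllers and prove their decay rate. Section VI proves the limit, Section VII gives examples, and Section VIII concludes.

## II. Problem Statement

The beam of [5] has displacement $u$ and rotation angle $\alpha$ satisfying, for $x\in(0,1)$ and $t>0$,

$$
\varepsilon u_{tt}=u_{xx}-\alpha_x,\qquad \mu\alpha_{tt}=\alpha_{xx}+\frac a\varepsilon(u_x-\alpha), \tag{1}
$$

$$
\begin{aligned}
u_x(0,t)&=\alpha(0,t)-\theta u_t(0,t)-\xi u(0,t), & \alpha_x(0,t)&=0,\\
u_x(1,t)&=V_1(t), & \alpha_x(1,t)&=V_2(t).
\end{aligned} \tag{2}
$$

Here $\varepsilon,\mu>0$ and $a,\theta,\xi\in\mathbb R$, and $V_1,V_2$ are the inputs. The state $(u,\alpha,u_t,\alpha_t)$ lies in $\mathcal H=H^1(0,1)^2\times L^2(0,1)^2$.

**Assumption 1.** $\theta\ne\sqrt\varepsilon$, $\varepsilon\neq\mu$ and $a\ne0$.

The first condition is the well-posedness assumption of [5]. The second selects distinct wave speeds, the case worked out there. Section VII shows that the third cannot be dropped.

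The *decay rate* of a closed loop is the supremum of the $\omega$ for which its solution operator on $\mathcal H$ has norm $O(e^{-\omega t})$. We write

$$
\tau_1=\sqrt\varepsilon,\quad \tau_2=\sqrt\mu,\quad \tau=\min\{\tau_1,\tau_2\},\quad T=\tau_1+\tau_2,\quad T_1=T+\max\{\tau_1,\tau_2\}.
$$

## III. Controller Class and Main Results

### A. Transformation to Riemann variables

Put $v=(u,\alpha)^{\mathsf T}$, $S=\operatorname{diag}(\tau_1,\tau_2)$, $\Theta=\operatorname{diag}(\theta,0)$, $Q=\operatorname{diag}(0,-a/\varepsilon)$, and

$$
J=\begin{bmatrix}0&-1\\ a/\varepsilon&0\end{bmatrix},\qquad D=\begin{bmatrix}-\xi&1\\0&0\end{bmatrix}.
$$

The plant becomes

$$
S^2v_{tt}=v_{xx}+Jv_x+Qv,\qquad v_x(0,t)=Dv(0,t)-\Theta v_t(0,t). \tag{3}
$$

Following [5], let $Z=v_x+Sv_t$, $Y=v_x-Sv_t$ and $X=v(0,t)$. This identifies $\mathcal H$ with $L^2(0,1)^4\times\mathbb R^2$, with $v=X+\frac12\int_0^x(Z+Y)\,dy$. Equation (3) is equivalent to

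$$
\begin{aligned}
SZ_t&=Z_x+Jv_x+Qv, & \dot X&=(S-\Theta)^{-1}(Z(0,t)-DX),\\
SY_t&=-Y_x-Jv_x-Qv, & Y(0,t)&=Z(0,t)-2S\dot X .
\end{aligned} \tag{4}
$$

### B. Control laws and main results

We consider all feedback laws

$$
Z(1,t)=PY(1,t)+\int_0^1G(y)\begin{bmatrix}Z(y,t)\\Y(y,t)\end{bmatrix}dy+\Phi X(t), \tag{5}
$$

with $P,\Phi\in\mathbb R^{2\times2}$ and $G\in L^2(0,1;\mathbb R^{2\times4})$. The last two terms represent an arbitrary bounded linear map from $\mathcal H$ to $\mathbb R^2$. The controller of [5] has $P=0$ and $G=[K(1,\cdot)\ \ L(1,\cdot)]$, where $K,L$ are its kernels. Other values of $P$ allow other tip dampers.

The complexity of $G$ is measured by the order $n\ge0$ of an equation

$$
\prod_{l=1}^n\Big(\frac d{dy}-\nu_l\Big)G=0\quad\text{on }(1-h,1), \tag{6}
$$

where $0<h\le1$ and $\nu_l\in\mathbb C$. Let $n_1\le n$ be the number of nonzero $\nu_l$. Polynomials of degree at most $N$ have $n=N+1$ and $n_1=0$. Truncated Fourier series and general exponential sums also satisfy (6).

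**Theorem 1.** Under Assumption 1 there is a constant $C$, depending only on $\varepsilon,\mu,a$, with the following property. Let (5) be any feedback whose gain satisfies (6), and put $m=4n+n_1+12$. Then the closed loop has infinitely many eigenvalues, and at least one has real part $\ge-\bar\omega$, where

$$
\bar\omega=\frac mT\Big(\log\frac mh+\log\log\frac mh+C\Big). \tag{7}
$$

In particular, its decay rate is at most $\bar\omega$.

No bound is imposed on $P$, $\Phi$, $G$ or the exponents $\nu_l$. On $(0,1-h)$ the gain is an arbitrary $L^2$ function.

For integers $N\ge0$ and $1/h\ge1$, let $\mathcal G(N,h)$ be the set of gains that are polynomial of degree at most $N$ on each cell of the uniform mesh of size $h$. Continuity between cells is not required. The case $h=1$ gives ordinary polynomials.

**Theorem 2.** Under Assumption 1 there is a constant $C$, depending only on the plant, with the following property. If $n=N+1$ and $n/h\ge C$, then some feedback (5) with $P=0$ and $G\in\mathcal G(N,h)$ has decay rate at least

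$$
\frac1{T_1}\Big(n\log\frac nh-Cn-\log\log\frac nh\Big). \tag{8}
$$

Let $\omega^*(N,h)$ be the supremum of the decay rates over all $P$, $\Phi$ and $G\in\mathcal G(N,h)$. Theorem 2, and Theorem 1 with $m=4(N+4)$, give the following.

**Corollary 1.** Under Assumption 1, as $\Lambda=(N+1)/h\to\infty$,

$$
\frac{1-o(1)}{T_1}(N+1)\log\Lambda\ \le\ \omega^*(N,h)\ \le\ \frac{4+o(1)}{T}(N+4)\log\Lambda ,
$$

uniformly in $N$ and $h$. In particular, $\omega^*(N,1)$ has exact order $N\log N$.

Thus the least polynomial degree that achieves a large rate $\omega$ has order $\omega/\log\omega$. If the degree is fixed, the number of uniform cells must grow exponentially in $\omega$.

## IV. Controller Analysis

Section IV-A introduces the characteristic matrix, which is used in both proofs. Sections IV-B and IV-C construct an auxiliary gain whose Taylor polynomials give the controllers of Theorem 2.

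### A. Characteristic matrix

Let $\Psi(y,\lambda)$ be the $2\times2$ solution of

$$
\lambda^2S^2\Psi=\Psi_{yy}+J\Psi_y+Q\Psi,\qquad \Psi(0)=I,\quad\Psi_y(0)=D-\lambda\Theta,
$$

and define

$$
U=\begin{bmatrix}\Psi_y+\lambda S\Psi\\ \Psi_y-\lambda S\Psi\end{bmatrix},\qquad
M(\lambda)=[I\ \ {-P}]\,U(1,\lambda)-\int_0^1GU\,dy-\Phi . \tag{9}
$$

These functions are entire in $\lambda$ and *real*, meaning real on the real axis. The function $v=e^{\lambda t}\Psi X_0$ satisfies (5) exactly when $M(\lambda)X_0=0$. Hence the closed-loop eigenvalues are the zeros of $\Delta=\det M$.

For $\lambda\neq0$ we have $U_y=A(\lambda)U$, where

$$
A=\lambda\begin{bmatrix}S&0\\0&-S\end{bmatrix}-\frac12\begin{bmatrix}J&J\\J&J\end{bmatrix}-\frac1{2\lambda}\begin{bmatrix}QS^{-1}&-QS^{-1}\\QS^{-1}&-QS^{-1}\end{bmatrix}.
$$

The eigenvalues of $A$ are the roots $k$ of

$$
\chi(k,\lambda)=\det(k^2I+kJ+Q-\lambda^2S^2)=(k^2-\varepsilon\lambda^2)(k^2-\mu\lambda^2)+a\lambda^2 . \tag{10}
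$$

Let $\Omega=\{|\lambda|\ge R\}\cup\{\infty\}$. Let $\mathcal O$ denote the scalar or matrix functions holomorphic on a neighborhood of $\Omega$. The matrix $A/\lambda$ has four simple eigenvalues at $\lambda=\infty$. So for large $R\geq1$ there is a real $\Xi\in\mathcal O$, with $\Xi^{-1}\in\mathcal O$ and $\Xi(\infty)=I$, such that

$$
\Xi A\Xi^{-1}=\operatorname{diag}(k_1,k_2,k_3,k_4),\qquad k_3=-k_1,\quad k_4=-k_2 .
$$

By (10), $k_j=\tau_j\lambda+O(1/\lambda)$ for $j=1,2$. We fix $R$, depending only on $\varepsilon,\mu,a$, so large that for $|\lambda|\geq R$ the four roots are distinct and

$$
|k_j-\tau_j\lambda|\le\tfrac12,\qquad |k_j|\ge1,\qquad |k_j'-\tau_j|\le\tfrac12\tau_j\qquad (j=1,2). \tag{11}
$$

Put $\sigma=k_1+k_2$. With $e_j$ the coordinate vectors,

$$
U(y,\lambda)=\sum_{j=1}^4e^{k_jy}U_j(\lambda),\qquad U_j=\Xi^{-1}e_je_j^{\mathsf T}\Xi\,U(0,\lambda). \tag{12}
$$

Each $U_j$ has rank at most one, and $U_j/\lambda\in\mathcal O$.

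### B. Target characteristic matrix

Let $E=[I\ \ 0]$ and $\rho=\lambda^{-1}E\,\Xi\,U(0,\lambda)\in\mathcal O$. The matrix $\rho(\infty)=S-\Theta$ is invertible. For the rest of this section and Section V only, enlarge $R$ so that $\rho^{-1}\in\mathcal O$.

**Lemma 1.** There are a real scalar $\beta\in\mathcal O$ with $\beta(\infty)=0$ and a real matrix $W\in\mathcal O$ with $W(\infty)=I$ such that

$$
F=W\gamma,\qquad \gamma=\begin{bmatrix}e^{k_1}&\beta\\0&e^{k_2}\end{bmatrix}\rho,
$$

extends to an entire function. Moreover, $\det F=\det(S-\Theta)e^{T\lambda}$ and $W^{-1}\in\mathcal O$.

*Proof.* Split $L^2(|\lambda|=R)=H_+\oplus H_-$ into nonnegative and negative powers of $\lambda$, and let $\Pi$ be the projection onto $H_-$. On rows $s=(s_1,s_2)$ with entries in $H_-$, define $\mathcal T_\beta s=\Pi(s\gamma)$.

A block Toeplitz operator with continuous invertible symbol is Fredholm, and its index is, up to sign, the winding number of the determinant of the symbol [3], [7]. Here $\det\gamma=e^\sigma\det\rho$ has winding number zero. Thus $\mathcal T_\beta$ has index zero.

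Among real polynomials in $1/\lambda$ without constant term, choose $\beta$ to minimize $\dim\ker\mathcal T_\beta$. Suppose that $\mathcal T_\beta s=0$ with $s\ne0$. Then $s\gamma$ has no negative Laurent coefficients, so it is entire.

Since the index is zero, some nonzero column $t$ with entries in $H_+$ annihilates the range of $\mathcal T_\beta$ under the pairing $\oint(\cdot)\,t\,d\lambda$. This says that $\varsigma=\gamma t$ has entries in $H_-$. Therefore $t=\gamma^{-1}\varsigma$ is also entire.

Replace $\beta$ by $\beta+z\lambda^{-j}$, with $j\geq1$ and $z$ small and real. By a Schur complement, the new kernel is isomorphic to that of a finite matrix $z\mathcal T'+O(z^2)$. Here $\mathcal T'$ is the map induced by the perturbation from the kernel to the cokernel of $\mathcal T_\beta$. Minimality forces $\mathcal T'=0$. Since $(\rho t)_2=e^{-k_2}\varsigma_2$, we obtain

$$
\oint\lambda^{-j}s_1\varsigma_2e^{-k_2}\,d\lambda=0\qquad(j\ge1).
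$$

Hence $s_1\varsigma_2e^{-k_2}$ is holomorphic at infinity. As $e^{-k_2}$ has an essential singularity there, either $s_1\equiv0$ or $\varsigma_2\equiv0$.

In the first case the entire function $e^{-\tau_2\lambda}s\gamma$ vanishes at infinity, so $s=0$. In the second case the entire function $e^{\tau_1\lambda}t=e^{\tau_1\lambda-k_1}\rho^{-1}(\varsigma_1,0)^{\mathsf T}$ vanishes at infinity, so $t=0$. Both are contradictions, and $\mathcal T_\beta$ is invertible.

Now solve $\mathcal T_\beta(W-I)=-\Pi\gamma$ row by row. The solution is real by uniqueness. The function $F=W\gamma$ is entire, so $W=F\gamma^{-1}$ belongs to $\mathcal O$. Finally, $e^{-T\lambda}\det F$ is entire and tends to $\det(S-\Theta)$ at infinity. It is therefore constant, and $\det W$ has no zero in $\Omega$. ∎

### C. Gains realizing the target

**Lemma 2.** For each $\delta\ge0$ there are real gains $G_\delta,\Phi_\delta$ for which, with $P=0$, we have $M=(\lambda+\delta)F$. They satisfy

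$$
\max_{[0,1]}\|G_\delta^{(j)}\|\le(1+\delta)C^{j+1}\qquad(j\ge0), \tag{13}
$$

where $C$ depends only on the plant.

*Proof.* Consider the Banach space of bounded holomorphic $2\times4$ functions on $|\lambda|>R$ that vanish at infinity. By the Schwarz lemma, $\mathcal L\ell=\ell A-(\ell A)(\infty)$ is a bounded operator on this space. Define

$$
\ell(y)=e^{(1-y)\mathcal L}\big[E-(1+\delta/\lambda)WE\,\Xi\big],\qquad G_\delta(y)=(\ell(y)A)(\infty).
$$

Boundedness of $\mathcal L$ gives (13). Also $\ell_y+\ell A=G_\delta$, so $(\ell U)_y=G_\delta U$. Substituting in (9), and using $E\,\Xi\,U(1,\lambda)=\lambda\operatorname{diag}(e^{k_1},e^{k_2})\rho$, we get

$$
M-(\lambda+\delta)F=\ell(0)U(0,\lambda)-(\lambda+\delta)W\begin{bmatrix}0&\beta\\0&0\end{bmatrix}\rho-\Phi .
$$

The left side is entire and the right side is bounded at infinity. Both are therefore equal to a real constant matrix, which vanishes for a suitable $\Phi=\Phi_\delta$. ∎

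## V. Stability and Well-posedness of the Closed Loop

### A. Well-posedness

Remove the terms $Jv_x+Qv$ from (4), and replace the last two terms of (5) by an input in $L^2$. The resulting transport–ODE system is solved along characteristics in time steps of length $\tau$. Its state depends continuously on the initial state and on the input, so its control operator is admissible.

The removed terms are bounded operators of the state. A bounded feedback acting through an admissible control operator preserves generation of a $C_0$-semigroup [15, Ch. 5]. Thus every closed loop (4)–(5) is well posed on $\mathcal H$. Its generator has compact resolvent, because its domain lies in $H^2(0,1)^2\times H^1(0,1)^2$.

### B. Stability condition

**Lemma 3.** If $P=0$ and $\Delta$ has no zero in $\operatorname{Re}\lambda\ge-\omega$, then the decay rate is at least $\omega$.

*Proof.* By the Gearhart–Prüss theorem [8, Thm. V.1.11], it suffices to bound the resolvent uniformly on this half-plane. The resolvent exists there. It is bounded on compact subsets and for large $\operatorname{Re}\lambda$. It remains to consider large $|\operatorname{Im}\lambda|$ in a fixed vertical strip.

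Take a right-hand side of norm one in the resolvent equation. The column $\mathbf z=(Z,Y)$ of the solution satisfies $\mathbf z_y=A\mathbf z+\varphi$ with $\|\varphi\|_{L^2}=O(1)$, and $\mathbf z(0)=U(0,\lambda)X+O(1)$. Since $e^{yA}$ is bounded in the strip,

$$
\mathbf z(y)=U(y,\lambda)X+O(1)
$$

uniformly in $y$. Condition (5) gives $M(\lambda)X=O(1)$. By (12) and the Riemann–Lebesgue lemma, $M/\lambda=e^{\lambda S}(S-\Theta)+o(1)$ uniformly in the strip. Hence $X=O(1/|\lambda|)$ and $\mathbf z=O(1)$. ∎

### C. Proof of Theorem 2

Let $\omega\ge1$ and $\delta=2\omega$, and let $M$ be given by Lemma 2. We first show that

$$
\|U(y,\lambda)M(\lambda)^{-1}\|\le Ce^{T_1\omega}\qquad(0\le y\le1,\ \operatorname{Re}\lambda\ge-\omega). \tag{14}
$$

In this half-plane, $|\lambda+\delta|\ge\max\{1,|\lambda|\}$. For $|\lambda|\le R$, (14) holds because $F^{-1}$ is entire. For $|\lambda|\ge R$,

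$$
UM^{-1}=\frac\lambda{\lambda+\delta}\,\Xi^{-1}\operatorname{diag}(e^{k_jy})\begin{bmatrix}I\\ \tilde\rho\end{bmatrix}\begin{bmatrix}e^{-k_1}&-\beta e^{-\sigma}\\0&e^{-k_2}\end{bmatrix}W^{-1},
$$

where $\tilde\rho\in\mathcal O$ does not depend on $\delta$. For $\operatorname{Re}\lambda\ge0$, every product of exponentials that occurs is bounded. For $\operatorname{Re}\lambda\le0$, each is at most $Ce^{T_1|\operatorname{Re}\lambda|}$. This proves (14).

On each cell, replace $G_\delta$ by its Taylor polynomial of degree $N$ at an endpoint, and keep $\Phi_\delta$. By (13), the new gain $G\in\mathcal G(N,h)$ satisfies

$$
\|G-G_\delta\|_\infty\le(1+2\omega)(Ch/n)^n .
$$

Its characteristic matrix is $\big(I+\int_0^1(G_\delta-G)UM^{-1}dy\big)M$. By (14), this is invertible on $\operatorname{Re}\lambda\ge-\omega$ whenever

$$
(1+2\omega)\,e^{T_1\omega}(C_0h/n)^n<1, \tag{15}
$$

where $C_0$ depends only on the plant.

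Put $L=\log(n/h)$ and choose $\omega$ by $T_1\omega=n(L-C_1)-\log L$. For $L\geq1$, the left side of (15) is at most $Cn(C_0e^{-C_1})^n$. For a large fixed $C_1$, this is less than one for every $n\ge1$. Also $\omega\ge1$ once $n/h$ is large enough. Lemma 3 now gives (8). ∎

## VI. Limit on the Decay Rate

This section proves Theorem 1. Fix a feedback satisfying (6). Constants denoted $C$ now depend only on $\varepsilon,\mu,a$. Constants in $O(\cdot)$ may depend on the controller and on all other fixed parameters. They will not enter the final estimate.

### A. The two extreme terms of the characteristic function

Let $\tilde G(\cdot,k)=(k+d/dy)^{-1}G$, where the inverse is taken in the finite-dimensional solution space of (6). Then $\tilde G$ is rational in $k$, is $O(1/k)$, and has denominator $\prod_l(k+\nu_l)$. Moreover,

$$
\int_{1-h}^1G(y)e^{ky}\,dy=\Big[\tilde G(y,k)e^{ky}\Big]_{1-h}^{1}.
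$$

Define $w(k)=[I\ \ {-P}]-\tilde G(1,k)$ and

$$
c_+=\det\big(w(k_1)U_1+w(k_2)U_2\big),\qquad c_-=\det\big(w(k_3)U_3+w(k_4)U_4\big).
$$

Both functions are meromorphic on $\Omega$ and are $O(\lambda^2)$ at infinity. By (12), $c_+/\lambda^2\to\det(S-\Theta)\ne0$.

**Lemma 4.** For $\pm\operatorname{Re}\lambda=x$ sufficiently large, uniformly in $\operatorname{Im}\lambda$,

$$
\Delta(\lambda)=c_\pm(\lambda)e^{\pm\sigma(\lambda)}+O\big(|\lambda|^2e^{(T-h\tau)x}\big). \tag{16}
$$

*Proof.* Take $\operatorname{Re}\lambda=x>0$. By (9) and (12), $M=M_1+M_2+M_0$, where $M_0=O(|\lambda|)$ and

$$
M_j=\big[w(k_j)e^{k_j}+O(e^{(1-h)\tau_jx})\big]U_j\qquad(j=1,2).
$$

The matrices $M_1$ and $M_2$ have rank at most one. With the bilinear form $\langle M',M''\rangle=\operatorname{tr}(M'\operatorname{adj}M'')$, we therefore have

$$
\Delta=\langle M_1,M_2\rangle+\langle M_1+M_2,M_0\rangle+\det M_0 .
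$$

The leading part of the first term is $c_+e^\sigma$. Every other contribution satisfies the error bound in (16). For $\operatorname{Re}\lambda<0$, use the indices $3,4$ instead. ∎

### B. Comparison of the two terms

To remove the poles of $w$, set

$$
\eta(k)=\prod_{l=1}^n\frac{k+\nu_l}{(1+|\nu_l|)k},\qquad b_+=\eta(k_1)\eta(k_2),\qquad b_-=\eta(k_3)\eta(k_4),
$$

and $f_\pm=b_\pm c_\pm/\lambda^2$. By (11), $|b_\pm|\le1$ on $\Omega$. Since the $U_j$ have rank at most one, $f_+=f_{12}$ and $f_-=f_{34}$, where

$$
f_{ij}=\lambda^{-2}\det\big((\eta w)(k_i)U_i+(\eta w)(k_j)U_j\big).
$$

The matrix $\eta w$ is a polynomial in $1/k$ of degree at most $n$. Hence every $f_{ij}$ belongs to $\mathcal O$. Put

$$
\|f\|=\max_\Omega\max\{|f_+|,|f_-|\}.
$$

This number is positive, because $f_+(\infty)\neq0$.

We need an elementary inequality. Let $\phi$ map a compact interval $I$ of length $r$ into a metric space, with $\operatorname{dist}(\phi(x),\phi(x'))\ge c|x-x'|$. Then, for every point $p$,

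$$
\frac1r\int_I\log\operatorname{dist}(\phi(x),p)\,dx\ge\log\frac{cr}{4e}. \tag{17}
$$

Indeed, if $\phi(x')$ is a point of the image nearest to $p$, then $\operatorname{dist}(\phi(x),p)\ge c|x-x'|/2$. The mean of $\log|x-x'|$ over $I$ is at least $\log(r/(2e))$. We apply (17) only to continuous $\phi$.

**Lemma 5.** For every $r\ge R$,

$$
\frac1r\int_r^{2r}\log|f_-(-x)|\,dx\ \ge\ \log\|f\|-8(n+3)\log(Cr). \tag{18}
$$

For every interval $I\subset[R,2r]$ of length $r$,

$$
\frac1r\int_I\log|b_+(x)|\,dx\ \ge\ -2n_1\log(Cr). \tag{19}
$$

*Proof.* **Step 1: one formula for all branches.** Taking the Laplace transform of the equation for $\Psi$ in $y$, and then residues, gives $U_j=\mathcal R_0(k_j,\lambda)/\chi_k(k_j,\lambda)$. Here

$$
\mathcal R_0=\begin{bmatrix}kI+\lambda S\\kI-\lambda S\end{bmatrix}\operatorname{adj}(k^2I+kJ+Q-\lambda^2S^2)\,(kI+J+D-\lambda\Theta).
$$

Thus $\mathcal R=k^n\eta w\mathcal R_0$ is a $2\times2$ polynomial matrix in $(k,\lambda)$, of rank at most one at each $k_j$.

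Let $(i,j)$ be one of $(1,2),(3,4),(1,4),(3,2)$. Write $s=k_i+k_j$ and $\varpi=k_ik_j$. Since $\chi=(k^2-k_i^2)(k^2-k_j^2)$,

$$
\chi_k(k_i,\lambda)\,\chi_k(k_j,\lambda)=-4\varpi s^2(k_i-k_j)^2 .
$$

For singular $2\times2$ matrices, $\det(c'M'+c''M'')=-c'c''\det(M'-M'')$. Consequently,

$$
f_{ij}=\frac1{4\varpi^{n+1}s^2\lambda^2}\,\det\frac{\mathcal R(k_i,\lambda)-\mathcal R(k_j,\lambda)}{k_i-k_j}. \tag{20}
$$

The determinant is a symmetric polynomial in $k_i,k_j$. It is therefore a polynomial in $(s,\varpi,\lambda)$, and it is the same polynomial for all four pairs.

**Step 2: the curve.** Comparing coefficients in (10) gives

$$
2\varpi=s^2-(\varepsilon+\mu)\lambda^2,\qquad \varpi^2=\varepsilon\mu\lambda^4+a\lambda^2 . \tag{21}
$$

With $z=s/\lambda$ and $\zeta=1/\lambda$, this becomes

$$
4a\zeta^2=(z^2-T^2)\big(z^2-(\tau_1-\tau_2)^2\big). \tag{22}
$$

By Assumption 1, $a\neq0$ and the quartic has four distinct roots. So (22) defines a *connected* compact Riemann surface $\mathcal C$ of genus one. The part of $\mathcal C$ over $\Omega$ consists of four disjoint closed discs, one for each pair $(i,j)$, and $\zeta$ is a coordinate on each.

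At the four centers, $\lambda$ and $s$ have simple poles and $\varpi$ has double poles. By (21), these functions have no other poles. Hence the denominator in (20) has

$$
d=8(n+1)+8+8=8(n+3)
$$

zeros $q_1,\dots,q_d$, counted with multiplicity. They lie in a fixed finite set outside the four discs.

Formula (20) defines one meromorphic function $f\not\equiv0$ on $\mathcal C$. On the discs it equals the holomorphic functions $f_{ij}$. Elsewhere its numerator is holomorphic. Its divisor is therefore $\sum_{l=1}^dp_l-\sum_{l=1}^dq_l$ for some points $p_l$, with cancellations allowed.

**Step 3: the estimates.** Give $\mathcal C$ a flat metric, and let $g(p,q)$ be its Green function. Its Laplacian in $p$ is $2\pi(\delta_q-1/\text{area})$, and $g-\log\operatorname{dist}$ is bounded. A harmonic function on $\mathcal C$ is constant, so

$$
\log|f(p)|=\kappa+\sum_{l=1}^dg(p,p_l)-\sum_{l=1}^dg(p,q_l) \tag{23}
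$$

for some real $\kappa$. We have $g\le C$ everywhere and $|g(\cdot,q_l)|\le C$ on the discs. Thus $\log\|f\|\le\kappa+Cd$.

Let $\phi(x)$ be the point of the disc $(3,4)$ at which $\lambda=-x$. For $x\in[r,2r]$, inequality (17) applies with $c=1/(Cr^2)$. The mean of each $g(\phi(x),p_l)$ is therefore at least $-\log(Cr)$. Averaging (23) proves (18).

Finally, $b_+$ is a product of $2n_1$ factors $(k_j+\nu)/((1+|\nu|)k_j)$. On $I$ we have $|k_j|\le C_0r$ for a constant $C_0\ge1$. If $|\nu|\ge2C_0r$, the factor has modulus at least $1/(4C_0r)$. Otherwise its modulus is at least $|k_j+\nu|/(3C_0^2r^2)$, and (17) applies to $\phi=k_j$ with $c=\tau_j/2$, by (11). In both cases its mean logarithm is at least $-\log(Cr)$. This proves (19). ∎

### C. Proof of Theorem 1

Suppose that $\Delta$ has no zero in $\operatorname{Re}\lambda>-\omega_1$, and let $0<\omega<\omega_1$. Define

$$
\lambda^*=-2\omega-\lambda,\qquad B(\lambda)=\Delta(\lambda^*)/\Delta(\lambda).
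$$

**Step 1: $|B|\le1$ on $\operatorname{Re}\lambda\ge-\omega$.** On the boundary line $\lambda^*=\bar\lambda$, so $|B|=1$ there. By (16), $B$ is bounded on some half-plane $\operatorname{Re}\lambda\ge x_1$.

By (12), $\Delta=O(1+|\lambda|^2)$ in every vertical strip. Together with (16), this shows that

$$
\log\frac{|\lambda+\omega_1+1|^2e^{T\operatorname{Re}\lambda}}{|\Delta(\lambda)|}
$$

is harmonic and bounded below on $\operatorname{Re}\lambda>-\omega_1$. By Harnack's inequality it is $O(1+|\lambda|^2)$ on $\operatorname{Re}\lambda\ge-\omega$.

Hence $|B|\le\exp O(1+|\lambda|^2)$ in the strip $-\omega\le\operatorname{Re}\lambda\le x_1$. The Phragmén–Lindelöf theorem makes $B$ bounded in that strip. The maximum principle for bounded holomorphic functions on a half-plane then gives $|B|\le1$.

**Step 2: an estimate independent of the controller.** For $x=\operatorname{Re}\lambda\ge R$, define the holomorphic function

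$$
H(\lambda)=B(\lambda)e^{\sigma(\lambda)+\sigma(\lambda^*)}\Big(\frac\lambda{\lambda^*}\Big)^2f_+(\lambda)b_-(\lambda^*)-f_-(\lambda^*)b_+(\lambda).
$$

By Step 1, (11) and $|\lambda|\le|\lambda^*|$, the first term has modulus at most $8e^{-2T\omega}\|f\|$. Thus $|H|\le9\|f\|$. For large $x$ we can also write

$$
H=\frac{b_+(\lambda)b_-(\lambda^*)e^{\sigma(\lambda^*)}}{(\lambda^*)^2}\Big[B(\lambda)c_+(\lambda)e^{\sigma(\lambda)}-c_-(\lambda^*)e^{-\sigma(\lambda^*)}\Big].
$$

Since $B(\lambda)\Delta(\lambda)=\Delta(\lambda^*)$, Lemma 4 shows that the bracket is $O(|\lambda|^2e^{(T-h\tau)x})$. Hence $e^{h\tau\lambda}H$ is bounded on $x\ge R$. The maximum principle now gives

$$
|H(\lambda)|\le9\|f\|e^{-h\tau(x-R)} .
$$

It follows that

$$
|f_-(\lambda^*)b_+(\lambda)|\le17\,\|f\|\,e^{-2T\omega}\qquad\text{for }x\ge R+\frac{2T\omega}{h\tau}. \tag{24}
$$

**Step 3: the bound on $\omega$.** Let $r=R+2\omega+2T\omega/(h\tau)$. As $\lambda^*$ runs over $[-2r,-r]$, the point $\lambda$ runs over an interval of length $r$ in $[R,2r]$ on which (24) holds. Average the logarithm of (24) over it and apply Lemma 5. The term $\log\|f\|$ cancels. Since $8(n+3)+2n_1=2m$, we obtain

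$$
T\omega\le m\log\frac{C(1+\omega)}h .
$$

Put $\vartheta=T\omega/m$ and $L=\log(m/h)>1$. Then $\vartheta\le L+\log(1+\vartheta)+C$. This gives first $\vartheta\le2L+C$ and then $\vartheta\le L+\log L+C$. Letting $\omega\uparrow\omega_1$ bounds $\omega_1$ by the right side of (7). After increasing $C$, there must be an eigenvalue with real part at least $-\bar\omega$.

**Step 4: infinitely many eigenvalues.** The function $\Delta$ has exponential type. If it had finitely many zeros, it would be a polynomial times an exponential. By (16) on the positive axis, that exponential would be $e^{T\lambda}$. Then (16) on the negative axis would force $c_-$ to decay exponentially. Since $c_-$ is meromorphic at infinity, it would vanish identically, contradicting (18). ∎

## VII. Examples

The simulation in [5] uses $\varepsilon=1$, $\mu=2$, $a=1$, $\theta=-1$ and $\xi=1$. Assumption 1 holds, with $T=1+\sqrt2$ and $T_1=1+2\sqrt2$. For all sufficiently large $N$, Corollary 1 gives

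$$
0.26\,N\log N\le\omega^*(N,1)\le1.66\,N\log N .
$$

Splitting the gain at the jump reported in [5], or at any other fixed points, does not change this upper bound. It only fixes the value of $h$ in (7).

The second example shows that $a\ne0$ is needed. Let $a=0$, and put $\nu=\tau_1\xi/(\tau_1-\theta)$. Take $P=0$, and let the only nonzero gains be

$$
G_{11}(y)=-(\delta\tau_1+\nu)e^{\nu(1-y)},\qquad \Phi_{11}=\frac{\tau_1-\theta}{\tau_1}G_{11}(0),\qquad G_{22}=\Phi_{22}=-\delta\tau_2 .
$$

The relevant entries of $U$ are $U_{11}=((\tau_1-\theta)\lambda-\xi)e^{\tau_1\lambda y}$, $U_{21}=0$ and $U_{22}=\tau_2\lambda e^{\tau_2\lambda y}$. So $M$ is triangular, and integration in (9) gives

$$
\Delta=(\tau_1-\theta)\tau_2(\lambda+\delta)^2e^{T\lambda}.
$$

Lemma 3 does not use $a\ne0$, so the decay rate is $\delta$. Without dispersion, gains of order two therefore achieve every rate. If also $\xi=0$, constant gains suffice.

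## VIII. Concluding Remarks

Under Assumption 1, the arbitrary decay rate of [5] requires gains of growing complexity. Among static feedbacks (5), polynomial gains of degree $N$ achieve a rate of order $N\log N$. Larger coefficients, other tip dampers, fixed breakpoints and optimized exponentials cannot improve this order.

The leading constant is not determined here. For polynomial gains, the asymptotic upper and lower bounds differ by the factor $4T_1/T$, which lies between 6 and 8. Equal wave speeds and dynamic or time-varying controllers are not covered.
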